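# Alternating Split Bregman and Douglas-Rachford Splitting: A Proof from the Definitions

Claude

*Autonomous unpublished manuscript*

**Abstract** The alternating split Bregman algorithm for minimizing $g(u)+\Phi(Du)$ is known to coincide with Douglas-Rachford splitting for the dual problem. We prove this from the definitions of conjugate, subgradient and resolvent and a single convexity inequality. The proof covers proper, convex, lower semi-continuous $g,\Phi$ and bounded linear $D$ on Hilbert spaces, and every run in which the subproblems have minimizers. The same inequality yields short proofs of Setzer's convergence results. If a saddle point exists and a dual regularity condition holds, the algorithm is well defined, and its primal iterates converge weakly whenever the primal solution is unique. No restriction on the dimension is needed.

**Keywords** alternating split Bregman algorithm · Douglas-Rachford splitting · alternating direction method of multipliers · convex duality

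## 1 Introduction

Variational models in imaging typically add a data term to a nonsmooth function of a linear transform of the image. The *alternating split Bregman algorithm* of Goldstein and Osher (2009) handles these two terms one at a time. It is a form of the *alternating direction method of multipliers* (ADMM), cf. (Esser 2009). The central result of Setzer (2011, Theorem 4), which for the ADMM goes back to Gabay (1983), identifies it with the *Douglas-Rachford splitting algorithm* of Lions and Mercier (1979) for the dual problem. Setzer then derives convergence in finite dimensions.

In the first part of this paper we give a short proof of this identification. The usual route is to compute a dual resolvent by subdifferential calculus or by a Moreau-type identity, see, e.g., (Setzer 2011; Moursi and Zinchenko 2018; Calcan et al 2026). Both can be avoided. Each dual function is by definition a supremum of affine functions, and each subproblem of the algorithm finds an affine function at which this supremum is attained. Its slope is the subgradient required by the Douglas-Rachford step.

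In the second part we use this observation to recover Proposition 1, Theorem 5 and Corollary 1 of (Setzer 2011) under the standing assumptions of that paper. The argument needs neither averaged operators nor maximal monotonicity, and it gives weak convergence in arbitrary Hilbert spaces.

*Remark 1* The equivalence theorem is not new, and the ingredients of our proof are classical. The simplification consists in how little is needed. Relative to the closest earlier treatment known to us, that of Eckstein and Yao (2015), the gain is modest and we claim no new mechanism. Section 2.4 gives the comparison and the credits.

## 2 Equivalence of the two algorithms

Let $H_1,H_2$ be real Hilbert spaces and let $D:H_1\to H_2$ be bounded and linear. Let $g:H_1\to\mathbb R\cup\{+\infty\}$ and $\Phi:H_2\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semi-continuous (l.s.c.). The primal and dual problems are

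$$(P)\quad \min_{u\in H_1}\{g(u)+\Phi(Du)\},\qquad\qquad (D)\quad -\min_{p\in H_2}\{F(p)+\Phi^*(p)\},$$

where $F:=g^*\circ(-D^*)$. By the definition of the conjugate,

$$F(q)=\sup_{v\in H_1}\{-g(v)-\langle q,Dv\rangle\},\qquad \Phi^*(p)=\sup_{e\in H_2}\{\langle p,e\rangle-\Phi(e)\}. \tag{1}$$

We put $A:=\partial F$ and $B:=\partial\Phi^*$, and we fix $\gamma>0$ and $\eta:=1/\gamma$.

### 2.1 Subgradients and resolvents

The relation $a\in A(q)$ means that $F(q)$ is finite and $F(r)\ge F(q)+\langle a,r-q\rangle$ for all $r$. Adding two such inequalities gives

$$\langle q-q',a-a'\rangle\ge0\qquad\text{for } a\in A(q),\ a'\in A(q'). \tag{2}$$

If moreover $q+\eta a=q'+\eta a'$, then (2) forces $q=q'$. Thus the *resolvent* $J_{\eta A}:=(I+\eta A)^{-1}$ takes at most one value at each point, and

$$a\in A(q)\quad\Longrightarrow\quad q=J_{\eta A}(q+\eta a). \tag{3}$$

The same statements hold for $B$.

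### 2.2 The algorithms

Starting from arbitrary $t^{(0)},p^{(0)}\in H_2$, Douglas-Rachford splitting for $(D)$ computes

$$t^{(k+1)}=J_{\eta A}(2p^{(k)}-t^{(k)})+t^{(k)}-p^{(k)},\qquad p^{(k+1)}=J_{\eta B}(t^{(k+1)}). \tag{4}$$

Starting from arbitrary $b^{(0)},d^{(0)}\in H_2$, the alternating split Bregman algorithm computes

$$u^{(k+1)}\in\operatorname*{argmin}_{v\in H_1}\big\{g(v)+\tfrac\eta2\|b^{(k)}+Dv-d^{(k)}\|^2\big\}, \tag{5}$$

$$d^{(k+1)}=\operatorname*{argmin}_{e\in H_2}\big\{\Phi(e)+\tfrac\eta2\|b^{(k)}+Du^{(k+1)}-e\|^2\big\}, \tag{6}$$

$$b^{(k+1)}=b^{(k)}+Du^{(k+1)}-d^{(k+1)}. \tag{7}$$

A *run* is any sequence satisfying (5)-(7). Problem (6) defines a proximum and always has exactly one solution (Moreau 1965). Problem (5) may have several solutions or none, cf. (Chen et al 2017). Lemma 1 below shows that it is solvable under Setzer's standing assumptions.

### 2.3 The equivalence theorem

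**Theorem 1** (Gabay 1983; Setzer 2011, Theorem 4) *For every run of (5)-(7), the sequences*

$$t^{(k)}=\eta(b^{(k)}+d^{(k)}),\qquad p^{(k)}=\eta b^{(k)},\qquad k\ge0, \tag{8}$$

*satisfy (4). Conversely, if the problems (5) are solvable, every Douglas-Rachford sequence (4) arises in this way.*

**Proof:** We omit the index $k$, write $+$ for the index $k+1$, and set $q^+:=\eta(b+Du^+-d)$.

1\. Let $v\in H_1$ and $0<s\le1$. In (5), the point $u^++s(v-u^+)$ is no better than $u^+$. Using the convexity of $g$ and expanding the square, we get

$$0\le s\big(g(v)-g(u^+)+\langle q^+,Dv-Du^+\rangle\big)+\tfrac{\eta}{2}s^2\|Dv-Du^+\|^2 .$$

Divide by $s$ and let $s\to0$. The same computation applies to (6) with $(\Phi,-I,p^+)$ in place of $(g,D,q^+)$. Hence

$$u^+\text{ minimizes } g+\langle q^+,D\,\cdot\,\rangle,\qquad d^+\text{ minimizes }\Phi-\langle p^+,\cdot\,\rangle. \tag{9}$$

2\. By (9), the suprema (1) for $F(q^+)$ and $\Phi^*(p^+)$ are attained at $u^+$ and $d^+$. So the affine minorant $r\mapsto-g(u^+)-\langle r,Du^+\rangle$ of $F$ equals $F$ at $q^+$, and the affine minorant $r\mapsto\langle r,d^+\rangle-\Phi(d^+)$ of $\Phi^*$ equals $\Phi^*$ at $p^+$. Their slopes are therefore subgradients:

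$$-Du^+\in A(q^+),\qquad d^+\in B(p^+). \tag{10}$$

Now (3) gives

$$q^+=J_{\eta A}(q^+-\eta Du^+)=J_{\eta A}(2p-t),\qquad p^+=J_{\eta B}(p^++\eta d^+)=J_{\eta B}(t^+).$$

Since $t^+=\eta(b+Du^+)=q^++t-p$ by (7), this is (4).

For the converse, start a run at $b^{(0)}=\gamma p^{(0)}$, $d^{(0)}=\gamma(t^{(0)}-p^{(0)})$ and note that the initial values determine the sequence (4). ∎

### 2.4 Relation to earlier proofs

The following proofs all pass through a calculus for subdifferentials or proximity operators.

- Setzer (2011) applies Fermat's rule with a sum rule, the inversion formula $\partial g^*=(\partial g)^{-1}$ and a chain rule for $g^*\circ(-D^*)$. An induction then matches the iterates.
- The simplified proof of Moursi and Zinchenko (2018) assumes that $D^*D$ is invertible. It uses the self-duality of the Douglas-Rachford operator and a separately proved formula for the proximity operator of $(g^*\circ D^*)^*$.
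- Calcan et al (2026) prove an algebraic Moreau identity for arbitrary set-valued operators, which is more general than Theorem 1 requires. To pass from their inclusions to (5) and to $A$, one again needs the three rules used by Setzer.

None of these tools enters the proof above. The proof that a run satisfies (4) also uses no regularity condition, no existence of solutions of $(P)$ or $(D)$, and no lower semi-continuity.

Step 1 is the classical argument for minimizing the sum of a convex and a differentiable function, see (Ekeland and Temam 1976, Ch. II). The statements (9) appear in the convergence proof of Boyd et al (2011). Reading a dual subgradient off a minimizer of the Lagrangian is a standard idea in the theory of multiplier methods, cf. (Rockafellar 1976). Eckstein and Yao (2015) use it for the ADMM, together with the representation (3), cf. also (Eckstein and Bertsekas 1992). Our proof can be viewed as their route with the remaining subdifferential calculus removed.

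*Remark 2* There is little left to remove. For $D=I$, $\gamma=1$, $b^{(0)}=0$ and $d^{(0)}=w$, the first equation of (4) at $k=0$ reads $\operatorname{prox}_g(w)=w-J_{\partial g^*}(w)$. So Theorem 1 contains Moreau's decomposition, which any proof must establish or quote. Nor can convexity be dropped. Let $g$ be the indicator function of $\{-1,1\}\subset\mathbb R$ and $w=0$. Then (5)-(8) give $t^{(1)}=\pm1$, while $F=|\cdot|$ and (4) gives $t^{(1)}=0$.

## 3 Application to convergence

We call $(\hat u,\hat p)$ a *saddle point* if

$$g(\hat u)+\Phi(D\hat u)\le g(v)+\Phi(e)+\langle\hat p,Dv-e\rangle\qquad\text{for all } v\in H_1,\ e\in H_2. \tag{11}$$

By (1), the infimum of the right-hand side is $-F(\hat p)-\Phi^*(\hat p)$, and no dual value exceeds a primal value. So (11) says that $\hat u$ solves $(P)$, $\hat p$ solves $(D)$, and there is no duality gap. Since the right-hand side separates in $v$ and $e$, it also says that

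$$\hat u\text{ minimizes } g+\langle\hat p,D\,\cdot\,\rangle,\qquad D\hat u\text{ minimizes }\Phi-\langle\hat p,\cdot\,\rangle. \tag{12}$$

Setzer assumes throughout that a saddle point exists and that $0\in\operatorname{int}(\operatorname{dom}g^*+D^*\operatorname{dom}\Phi^*)$. From the latter we need only the following consequence, where $\mathscr R(D^*)$ is the range of $D^*$:

$$\text{for every }x\in H_1\text{ there is }\varepsilon>0\text{ with }\varepsilon x\in\operatorname{dom}g^*+\mathscr R(D^*). \tag{13}$$

We use freely that bounded sequences have weakly convergent subsequences and that convex l.s.c. functions are weakly l.s.c.

### 3.1 Cluster points

The estimate in the next proof is the familiar Fejér estimate for these methods, cf. (Boyd et al 2011; Svaiter 2018).

**Proposition 1** *Suppose that a saddle point exists. For every run, $z^{(k)}:=(b^{(k)},d^{(k)})$ is bounded. Every weak cluster point $(\hat u,\hat b,\hat d)$ of the run satisfies $\hat d=D\hat u$, and $(\hat u,\eta\hat b)$ is a saddle point. In particular, every weak cluster point of $(u^{(k)})$ solves $(P)$.*

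**Proof:** 1. Let $(\bar u,\bar p)$ be a saddle point and put $\bar z=(\bar b,\bar d):=(\gamma\bar p,D\bar u)$. Just as (9) implies (10), (12) implies $-\bar d\in A(\bar p)$ and $\bar d\in B(\bar p)$. Let $k\ge1$, so that also $d\in B(p)$, and write $\Delta b:=b^+-b$, $\Delta d:=d^+-d$. By (7),

$$q^+=\eta(b^++\Delta d),\qquad Du^+=d^++\Delta b. \tag{14}$$

Applying (2) once to $A$ and twice to $B$, we obtain

$$\langle b^+-\bar b+\Delta d,\ d^+-\bar d+\Delta b\rangle\le0,\qquad\langle b^+-\bar b,d^+-\bar d\rangle\ge0,\qquad\langle\Delta b,\Delta d\rangle\ge0 .$$

Subtracting the last two inequalities from the first leaves $\langle z^+-\bar z,z^+-z\rangle\le0$, that is,

$$\|z^+-\bar z\|^2+\|z^+-z\|^2\le\|z-\bar z\|^2. \tag{15}$$

Hence $(z^{(k)})$ is bounded and $z^{(k+1)}-z^{(k)}\to0$. By (14), $q^{(k)}-p^{(k)}\to0$ and $Du^{(k)}-d^{(k)}\to0$ in norm.

2\. Adding the two statements in (9) gives, for all $v$ and $e$,

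$$g(u^{(k)})+\Phi(d^{(k)})+\big[\langle q^{(k)},Du^{(k)}\rangle-\langle p^{(k)},d^{(k)}\rangle\big]\le g(v)+\Phi(e)+\langle q^{(k)},Dv\rangle-\langle p^{(k)},e\rangle .$$

The bracket tends to zero by step 1. Along a subsequence converging weakly to $(\hat u,\hat b,\hat d)$ we get $\hat d=D\hat u$, and weak lower semi-continuity yields (11) with $\hat p=\eta\hat b$. The last claim follows because $(z^{(k)})$ is bounded. ∎

### 3.2 Convergence of the iterates

Write $G_w(v):=g(v)+\frac\eta2\|Dv-w\|^2$, so that (5) minimizes $G_w$ for $w=d^{(k)}-b^{(k)}$. The following lemma is a variant of the classical link between coercivity and the domain of the conjugate. For related solvability conditions, see (Bartz et al 2021).

**Lemma 1** *Assume (13). If $(w_n)$ is bounded and $G_{w_n}(v_n)$ is bounded above, then $(v_n)$ is bounded. Consequently, every $G_w$ has a minimizer.*

**Proof:** See Appendix.

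**Theorem 2** *Suppose that a saddle point exists and that (13) holds. Then runs exist for all initial values. For every run, $(b^{(k)},d^{(k)})$ converges weakly to some $(\hat b,\hat d)$, and $\eta\hat b$ solves $(D)$. The sequence $(u^{(k)})$ is bounded, and each of its weak cluster points solves both $(P)$ and*

$$\min_{v\in H_1}\big\{g(v)+\tfrac1{2\gamma}\|\hat b+Dv-\hat d\|^2\big\}. \tag{16}$$

**Proof:** Runs exist by Lemma 1. The sequence $w_k:=d^{(k)}-b^{(k)}$ is bounded, and $G_{w_k}(u^{(k+1)})\le G_{w_k}(v_0)$ for a fixed $v_0\in\operatorname{dom}g$. So $(u^{(k)})$ is bounded, again by Lemma 1.

By Proposition 1, every weak cluster point $\bar z$ of $(z^{(k)})$ now comes from a saddle point, so $\|z^{(k)}-\bar z\|$ converges by (15). We argue as in (Opial 1967). For two such points $\bar z,\bar z'$, subtracting the squared distances shows that $\langle z^{(k)},\bar z-\bar z'\rangle$ converges. Its limit equals both $\langle\bar z,\bar z-\bar z'\rangle$ and $\langle\bar z',\bar z-\bar z'\rangle$, whence $\bar z=\bar z'$. Thus $z^{(k)}$ converges weakly to some $(\hat b,\hat d)$.

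If $\hat u$ is a weak cluster point of $(u^{(k)})$, then $(\hat u,\eta\hat b)$ is a saddle point and $D\hat u=\hat d$. Up to a constant, the objective in (16) is

$$\big(g(v)+\langle\eta\hat b,Dv\rangle\big)+\tfrac\eta2\|Dv-\hat d\|^2 .$$

The point $\hat u$ minimizes the first term by (12) and makes the second vanish. ∎

**Corollary 1** *Under the assumptions of Theorem 2, if $(P)$ or (16) has a unique solution, then $(u^{(k)})$ converges weakly to a solution of $(P)$.*

**Proof:** The sequence is bounded and has only one weak cluster point. ∎

In finite dimensions weak and strong convergence agree, so Corollary 1 contains Theorem 5 and Corollary 1 of (Setzer 2011). Earlier results in infinite dimensions are due to Moradifam and Nachman (2011). They obtain weak convergence of $(b^{(k)},d^{(k)})$ from the theorem of Svaiter (2011) and identify the primal cluster points under additional conditions on $D$ or $\Phi$. Cai et al (2009) gave a direct convergence proof in finite dimensions.

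*Remark 3* If $\dim H_1<\infty$, either uniqueness hypothesis already implies (13). Indeed, if (13) fails, separation gives $v\ne0$ with $\langle v,\cdot\rangle\le0$ on the nonempty convex set $\operatorname{dom}g^*+\mathscr R(D^*)$. Then $Dv=0$, and $g=g^{**}$ yields $g(u+v)\le g(u)$ for all $u$. Adding $v$ to a solution of $(P)$ or of (16) thus produces another one.

## 4 Conclusions

Each subproblem of the alternating split Bregman algorithm attains one of the suprema that define the dual problem. This fact, stated in (9), follows from one convexity inequality. Read as a statement about subgradients, it is the Douglas-Rachford iteration. Together with a saddle point and the regularity condition (13), it also gives weak convergence of the primal iterates in any Hilbert space when the solution is unique.

## Appendix: Proof of Lemma 1

Given $x\in H_1$, write $\varepsilon x=y+D^*r$ with $\varepsilon>0$, $y\in\operatorname{dom}g^*$ and $r\in H_2$. The definition of $g^*$ and the inequality $\langle r,a\rangle\le\frac\gamma2\|r\|^2+\frac\eta2\|a\|^2$ give

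$$\varepsilon\langle x,v_n\rangle=\langle y,v_n\rangle+\langle r,Dv_n-w_n\rangle+\langle r,w_n\rangle\le G_{w_n}(v_n)+g^*(y)+\tfrac\gamma2\|r\|^2+\langle r,w_n\rangle .$$

So $\langle x,v_n\rangle$ is bounded above for every $x$, and $(v_n)$ is bounded by the uniform boundedness principle. In particular, a minimizing sequence of $G_w$ has a weak cluster point. This point is a minimizer because $G_w$ is weakly l.s.c. ∎
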